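# On bootstrapping through the inverse linkage in separable Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A separable Hilbert space is linked with the bounded functions on its dual unit ball by a linear isometry that has a continuous left inverse. This linkage transfers bootstrap theorems for the sample mean. Statistics computed one direction at a time generally fall outside its range, and the aim is to decide whether the inverse can be chosen to transfer the bootstrap there too. In infinite dimension it cannot, for any weighted bootstrap whose weights have a finite positive limiting variance. Every continuous left inverse either makes all these methods inconsistent at the root-$n$ scale in some finite-dimensional Gaussian model, or converges arbitrarily slowly in bounded models. Approximate inversion does not help. If a continuous mapping is consistently bootstrapped in all finite-dimensional Gaussian models, then its worst-case recovery error on a ball is no smaller than that of the zero mapping, at every positive noise level. In contrast, an error of the order of the noise is compatible with the $m$ out of $n$ bootstrap, and also with weighted methods when the paths are weak\* continuous. On such paths the lower bound persists for Fréchet differentiable mappings. An illustration concerning truncated means of functional data is given.

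*Keywords:* Bootstrap methods; Inconsistency; Hilbert spaces; Linkage function; Delta method; Functional data

## 1. Introduction

The bootstrap is well understood for empirical processes (Giné and Zinn, 1990; Praestgaard and Wellner, 1993). González-Rodríguez and Colubi (2017) carried this theory over to a separable Hilbert space $\mathcal H$ by means of the linkage
$$D:\mathcal H\to l^\infty(\mathcal F),\qquad D(h)(f)=f(h),$$
where $\mathcal F$ is the closed unit ball of the dual. Their Theorem 1 provides a continuous left inverse $D^{-1}$, defined on the whole of $l^\infty(\mathcal F)$.

For means of $\mathcal H$-valued data, only the values of $D^{-1}$ on $D(\mathcal H)$ matter. However, many robust procedures estimate each projection $f(EX)$ separately and nonlinearly, and then turn the resulting function of $f$ into a vector (Catoni and Giulini, 2017; Minsker, 2018; Lugosi and Mendelson, 2021). They invert the linkage *outside its range*, where there is much freedom in the choice of $D^{-1}$. Can this freedom be used to make the bootstrap pass through the inverse, at least if some bias is tolerated? The question does not seem to have been considered.

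In finite dimension a linear inverse suffices. In infinite dimension no left inverse is uniformly continuous (Lindenstrauss, 1964). In particular none is bounded and linear, so none is differentiable at a point of $D(\mathcal H)$. This says nothing about other points or about approximate inverses. On the statistical side, Dümbgen (1993) and Fang and Santos (2019) characterized bootstrap consistency for a given directionally differentiable mapping at a given point; see also Beran (1997). Here all continuous mappings have to be treated at once, and a point of failure has to be found.

The answer will be shown to be negative in infinite dimension, for all weighted methods whose weights have a finite positive limiting variance. Suppose that $h$, with $\|h\|\le\rho$, is to be recovered from a function at uniform distance at most $\delta$ from $D(h)$. Continuous mappings achieve an error of order $\delta$. For those that these methods bootstrap consistently in all finite-dimensional Gaussian models, the least possible error is exactly $\rho$, however small $\delta>0$ may be. The obstruction disappears for the $m$ out of $n$ bootstrap. It also disappears for weak\* continuous paths, but it returns on such paths if Fréchet differentiability is required.

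For this last statement, the closest earlier results are those of Bourgain (1980), on linear operators on $C[0,1]$ that preserve a subspace of finite cotype, of Zizler (1989), on smooth extension of norms, and of Choi et al. (2013), on weak continuity of mappings with uniformly continuous derivative. The mappings below are nonlinear and only pointwise differentiable. A related conflict between local linearity and contamination bias in finite dimension was found by He and Simpson (1993).

Section 2 contains the main results, and Section 3 applies them to truncated means. The supporting theory and the proofs are in Section 4. Section 5 comments on the scope of the results.

## 2. Bootstrap approaches through an inverse of the linkage

Let $\mathcal H$ be a real, separable, infinite-dimensional Hilbert space, and let $\mathcal F=\{f\in\mathcal H':\|f\|'\le1\}$. The norm of $l^\infty(\mathcal F)$ is $\|g\|_{\mathcal F}=\sup_{f\in\mathcal F}|g(f)|$, and $Dh$ will stand for $D(h)$. Two closed subspaces will be used,
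$$D(\mathcal H)\subset\mathcal C\subset\mathcal U\subset l^\infty(\mathcal F).$$
Here $\mathcal C$ is the separable space of weak\* continuous functions, and $\mathcal U$ consists of the bounded functions that are uniformly continuous for the dual norm.

For $\rho,\delta>0$, consider the tube
$$T(\rho,\delta)=\{Dh+u:\ \|h\|\le\rho,\ \|u\|_{\mathcal F}\le\delta\}.$$
The recovery error of a mapping $R:l^\infty(\mathcal F)\to\mathcal H$ is
$$e_{\rho,\delta}(R)=\sup\{\|R(Dh+u)-h\|:\ \|h\|\le\rho,\ \|u\|_{\mathcal F}\le\delta\}.$$
If $R$ is defined only on $\mathcal C$, then $u$ is restricted to $\mathcal C$. The zero mapping has error $\rho$.

Let $Y_1,Y_2,\ldots$ be independent copies of a random element $Y$ with values in a separable subspace of $l^\infty(\mathcal F)$ and $E\|Y\|_{\mathcal F}^2<\infty$. Their sample mean is $\bar Y_n$. A *weighted bootstrap* uses $\bar Y_n^*=n^{-1}\sum_{i=1}^nW_{ni}Y_i$, where the weights are independent of the data and
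$$\sum_{i=1}^nW_{ni}=n,\qquad \frac1n\sum_{i=1}^n(W_{ni}-1)^2\to c^2\ \text{ in probability},\quad 0<c<\infty. \tag{1}$$
Condition (1) covers the naive, Bayesian and double bootstraps, and the jackknife that deletes a fixed proportion of the sample. It also covers the wild bootstrap with i.i.d. multipliers $\omega_i$ of finite positive variance, through $W_{ni}=1+\omega_i-\bar\omega_n$.

For continuous $R$, put
$$S_n=\sqrt n\,\big(R(\bar Y_n)-R(EY)\big),\qquad S_n^*=c^{-1}\sqrt n\,\big(R(\bar Y_n^*)-R(\bar Y_n)\big).$$
The bootstrap is *consistent for $R$ at $Y$* if the laws of $S_n$ are uniformly tight and the bounded Lipschitz distance between $\mathcal L(S_n^*\mid Y_1,\ldots,Y_n)$ and $\mathcal L(S_n)$ tends to zero in probability. This is weaker than the usual requirement that both laws have a common limit. For the $m$ out of $n$ bootstrap, $\bar Y_n^*$ is the mean of $m$ draws with replacement from the sample, and $\sqrt m$ replaces $c^{-1}\sqrt n$.

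A *finite-dimensional Gaussian model* is $Y=g+A\xi$, where $g\in\mathcal U$, $A:\mathbb R^k\to\mathcal U$ is linear and injective, and $\xi$ is standard normal in $\mathbb R^k$.

**Theorem 1.** *Let $R:l^\infty(\mathcal F)\to\mathcal H$ be continuous, with $e_{\rho,\delta}(R)<\rho$ for some $\rho,\delta>0$. Then there is $g\in T(\rho,\delta)\cap\mathcal U$ such that*

(a) *in some finite-dimensional Gaussian model with mean $g$, no weighted bootstrap satisfying (1) is consistent for $R$;*

(b) *$R$ is not Gateaux differentiable at $g$.*

A continuous left inverse need not have a small recovery error, since its continuity need not be uniform. The next result covers every possible choice of $D^{-1}$.

**Theorem 2.** *Let $R:l^\infty(\mathcal F)\to\mathcal H$ be continuous, with $R(Dh)=h$ for all $h\in\mathcal H$. At least one of the following holds.*

(a) *In some finite-dimensional Gaussian model with mean outside $D(\mathcal H)$, no weighted bootstrap satisfying (1) is consistent for $R$.*

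(b) *For every positive sequence $\varepsilon_n\to0$ there are $h\in\mathcal H$ and a random element $Y$ with $EY=Dh$ such that*
$$P\big(\|R(\bar Y_n)-h\|>\varepsilon_n\big)\ge 1/22\quad\text{for infinitely many }n.$$
*Moreover, $Y$ is a continuous affine image of a bounded $l^2$-valued random element.*

In case (b), $\bar Y_n$ inherits the CLT and the bootstrap theorems from $l^2$. Nevertheless, the choice $\varepsilon_n=n^{-1/4}$ shows that $S_n$ is not even tight. Thus no continuous left inverse transfers these theorems in general.

Theorem 1 cannot be extended to small resample sizes, nor to models with weak\* continuous paths.

**Theorem 3.** *For every $\varepsilon>0$ there is a continuous $R:l^\infty(\mathcal F)\to\mathcal H$ such that*
$$\|R(g)-h\|\le3\|g-Dh\|_{\mathcal F}+\varepsilon\qquad\text{for all }g\in l^\infty(\mathcal F),\ h\in\mathcal H. \tag{2}$$
*It is Hadamard directionally differentiable everywhere, and its derivatives are linear on $\mathcal C$. If $Y$ is as above and satisfies the CLT, then*

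(a) *the $m$ out of $n$ bootstrap is consistent for $R$ at $Y$ whenever $m\to\infty$ and $m/n\to0$;*

(b) *if $Y-EY$ takes values in $\mathcal C$, every weighted bootstrap that is consistent for $\bar Y_n$ itself is consistent for $R$ at $Y$.*

*There is also a continuous left inverse that satisfies (2) with $\varepsilon=0$ and has the remaining properties at all points, respectively all means, outside $D(\mathcal H)$.*

On $\mathcal C$, therefore, accurate recovery is compatible with Hadamard differentiability. It is not compatible with Fréchet differentiability.

**Theorem 4.** *If $R:\mathcal C\to\mathcal H$ is Fréchet differentiable at every point of $T(\rho,\delta)\cap\mathcal C$, then $e_{\rho,\delta}(R)\ge\rho$.*

The same obstruction affects the squared norm, on which the usual tests for functional data are based.

**Corollary 1.** *Let $J:\mathcal H\to E$ be an isomorphic embedding, and let $\phi:E\to\mathbb R$ satisfy $\phi(Jh)=\|h\|^2$ for all $h$. If $E=C(K)$ with $K$ compact, then $\phi$ is not everywhere Fréchet differentiable. If $E=l^\infty(\Gamma)$ for some set $\Gamma$, then $\phi$ is not everywhere Hadamard differentiable.*

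## 3. An illustration: truncated means of functional data

Let $\mathcal P_\rho$ be the set of laws $P$ of $\mathcal H$-valued elements $X$ with $E\|X\|^2<\infty$ and $Ef(X)^2\le\rho^2$ for all $f\in\mathcal F$. Their means satisfy $\|\mu_P\|\le\rho$. For a fixed $a>0$, let $\tau_a(x)=\max(-a,\min(x,a))$ and
$$Y(f)=\tau_a(f(X)),\qquad g_P=EY.$$
When $\mathcal H=L_2[0,1]$, the process $\bar Y_n$ collects the truncated means of all the scores $\int X(t)\beta(t)\,dt$ with $\int\beta^2\le1$.

Since $|x-\tau_a(x)|\le x^2/(4a)$,
$$\|g_P-D\mu_P\|_{\mathcal F}\le\frac{\rho^2}{4a}. \tag{3}$$
The element $Y$ takes values in $\mathcal C$. It satisfies the CLT, because a bounded Lipschitz transformation of a Donsker class is Donsker (van der Vaart and Wellner, 1996, Theorem 2.10.6).

With the mapping of Theorem 3, the estimator $R(\bar Y_n)$ is asymptotically normal around $R(g_P)$, possibly with a degenerate limit, and the naive bootstrap is consistent. By (2) and (3), its asymptotic bias on $\mathcal P_\rho$ is at most $3\rho^2/(4a)+\varepsilon$, which is small for large $a$. No truncation level achieves this with a Fréchet differentiable mapping.

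**Proposition 1.** *For every $a>0$ and every Fréchet differentiable $R:\mathcal C\to\mathcal H$,*
$$\sup_{P\in\mathcal P_\rho}\|R(g_P)-\mu_P\|\ge\rho .$$
*The supremum may be restricted to finitely supported laws.*

The perturbations responsible for Theorem 4 are thus produced by truncating actual functional data.

## 4. Technical details

### 4.1. Supporting results

Ekeland's (1974) principle will be used in the following form. Let $\Phi$ be continuous and bounded below on a complete metric space $(M,d)$, and let $x_0\in M$ and $\eta>0$. Then there is $x\in M$ with
$$\Phi(x)\le\Phi(x_0),\qquad \Phi(x')\ge\Phi(x)-\eta\,d(x,x')\quad\text{for all }x'\in M. \tag{4}$$

Playing a differentiable function against a nonsmooth one is the classical way of ruling out smooth bump functions (Leach and Whitfield, 1972; Deville et al., 1993). The use of (4) for this purpose, and of the functional $\limsup$ on $l^\infty$, is borrowed from that theory. The absence of bump functions does not by itself imply the present results. For instance, an element of $c_0\subset l^\infty$ is recovered from noise of size $\delta$, with error $O(\delta)$, by a coordinatewise thresholding that is smooth near the tube. The additional task here is to cross a thin tube lengthwise without leaving it.

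A mapping $R$ is Hadamard directionally differentiable at $g$ if
$$s_n^{-1}\big(R(g+s_nw_n)-R(g)\big)\to R'_g(w)\quad\text{whenever }s_n\downarrow0,\ w_n\to w.$$
The mapping $R'_g$ is then continuous. If it is linear, $R$ is Hadamard differentiable at $g$. If $r_n\to\infty$ and $r_n(G_n-g)$ is uniformly tight, directional differentiability gives (Fang and Santos, 2019, Theorem 2.1, applied along subsequences)
$$r_n\big(R(G_n)-R(g)\big)=R'_g\big(r_n(G_n-g)\big)+o_P(1). \tag{5}$$

Finally, suppose that $Y$ satisfies the CLT with limit $Z$, and that $\bar Y_n^*$ is the mean of $m\to\infty$ draws with replacement. Then the conditional law of $\sqrt m(\bar Y_n^*-\bar Y_n)$ tends weakly to that of $Z$, in probability. This is Theorem 3.6.3 of van der Vaart and Wellner (1996), applied to a countable norming set of functionals.

### 4.2. A consequence of bootstrap consistency

Let $\phi:\mathcal U\to\mathbb R$ be continuous, let $g\in\mathcal U$, and let $A:\mathbb R^k\to\mathcal U$ be linear and injective. Define
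$$\psi_n(z)=\sqrt n\,\big(\phi(g+n^{-1/2}Az)-\phi(g)\big),\qquad z\in\mathbb R^k .$$
The function $\phi$ will be called *flat at $g$ along $A$* if every subsequence of $(\psi_n)$ has a further subsequence converging Lebesgue a.e. to an affine function. It is *flat at $g$* if this holds for every $A$. Gateaux differentiability implies flatness, and finite sums of functions flat at $g$ are flat at $g$.

**Lemma 1.** *Let $R$ be continuous and $y\in\mathcal H$. If some weighted bootstrap satisfying (1) is consistent for $R$ at $Y=g+A\xi$, then $\phi=\|R(\cdot)-y\|^2$ is flat at $g$ along $A$.*

**Proof.** *Step 1: an approximate eigenfunction equation.* Within the given subsequence, pass to one along which $S_n\to S$ weakly. Put
$$Z_n=n^{-1/2}\sum_i\xi_i,\qquad Z_n^*=n^{-1/2}\sum_i(W_{ni}-1)\xi_i.$$
Given the weights, these are independent Gaussian vectors, because $\sum_i(W_{ni}-1)=0$. Hence $Z_n$ is standard normal and independent of $Z_n^*$. By (1), the law of $Z_n^*$ tends to $N(0,c^2I)$ in total variation.

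Let $x=2(R(g)-y)$. Both $S_n$ and $S_n^*$ are bounded in probability, so expanding the square gives
$$\psi_n(Z_n)=\langle x,S_n\rangle+o_P(1),\qquad \psi_n(Z_n+Z_n^*)-\psi_n(Z_n)=c\langle x,S_n^*\rangle+o_P(1).$$
Let $Z$ be standard normal, and set
$$\chi(t)=Ee^{itc\langle x,S\rangle},\qquad K_n(t,z)=Ee^{it\psi_n(z+cZ)}.$$
By consistency, the conditional characteristic function of $\psi_n(Z_n+Z_n^*)-\psi_n(Z_n)$, given the data, tends to $\chi(t)$ in $L_1$. Conditioning on $Z_n$ alone and using the convergence in total variation yields
$$E\big|K_n(t,Z)-\chi(t)e^{it\psi_n(Z)}\big|\to0\qquad\text{for every }t. \tag{6}$$

*Step 2: compactness.* The variables $\psi_n(Z)$ are tight. By absolute continuity, so are $\psi_n(z+cZ)$ for each fixed $z$. Hence the functions $K_n(\cdot,z)$ are equicontinuous. The $K_n$ are also Lipschitz in $z$, uniformly in $n$ and $t$, because Gaussian translates are Lipschitz in total variation. Pass to a subsequence along which $K_n$ converges pointwise.

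Choose $t_0>0$ such that $\chi\neq0$ on $[0,t_0]$. By (6), $e^{it\psi_n(Z)}$ converges in $L_1$ for each $t\in[0,t_0]$. Therefore
$$E\int_0^{t_0}\big[1-\cos\big(t(\psi_n(Z)-\psi_{n'}(Z))\big)\big]\,dt\to0\qquad(n,n'\to\infty).$$
The function $s\mapsto\int_0^{t_0}(1-\cos ts)\,dt$ is bounded away from zero outside each neighbourhood of $0$. So $\psi_n(Z)$ is Cauchy in probability, and a further subsequence of $(\psi_n)$ converges a.e. to a finite function $\psi$. For $0<t\le t_0$, (6) shows that $q=e^{it\psi}$ satisfies
$$Eq(z+cZ)=\chi(t)\,q(z)\quad\text{for a.e. }z. \tag{7}$$

*Step 3: the limit is affine.* By (7), $q$ agrees a.e. with a smooth function of modulus one, which can be written as $e^{i\theta}$ with $\theta$ real and smooth. Taking Fourier transforms of tempered distributions in (7),
$$\big(e^{-c^2|\omega|^2/2}-\chi(t)\big)\hat q=0.$$
Since $\hat q\ne0$, the factor vanishes somewhere, so $\chi(t)=e^{-c^2\lambda/2}$ for some $\lambda\ge0$. The quotient of $|\omega|^2-\lambda$ by this factor is smooth. Hence $(|\omega|^2-\lambda)\hat q=0$, that is, $\Delta e^{i\theta}=-\lambda e^{i\theta}$. Equivalently, $\Delta\theta=0$ and $|\nabla\theta|^2=\lambda$. By Liouville's theorem $\theta$ is affine.

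Apply this with $t_1=t_0$ and $t_2=t_0/\sqrt2$. There are affine functions $\ell_1,\ell_2$ with $\psi-\ell_j\in(2\pi/t_j)\mathbb Z$ a.e. Then $\ell_1-\ell_2$ takes countably many values a.e., so it is constant. Cosets of two incommensurable lattices share at most one point. Thus $\psi-\ell_1$ is a.e. constant. $\square$

### 4.3. Proofs of Theorems 1 and 2

The following proposition is the core of the argument.

**Proposition 2.** *Let $\phi:\mathcal U\to\mathbb R$ be continuous. Assume that it is bounded below on $T(\rho,\delta)\cap\mathcal U$ and flat at every point of this set. For every $\varepsilon>0$ and every infinite-dimensional subspace $\mathcal H_0\subset\mathcal H$, there are $h\in\mathcal H_0$ and $u\in\mathcal U$ with*
$$\|h\|=\rho,\qquad \|u\|_{\mathcal F}\le\delta,\qquad \phi(Dh+u)\le\phi(0)+\varepsilon .$$

**Proof.** It may be assumed that $\phi\ge0$ on $T(\rho,\delta)\cap\mathcal U$. The tube will be crossed in finitely many orthogonal steps.

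*Claim.* Let $0<r\le b_0<b_1\le\delta$ and $\kappa>0$. Let $h\in\mathcal H_0$ and $u_0\in\mathcal U$ satisfy $\|h\|^2+r^2\le\rho^2$ and $\|u_0\|_{\mathcal F}\le b_0$. Then there are $h'\in\mathcal H_0$ and $u'\in\mathcal U$ with
$$\|h'\|^2=\|h\|^2+r^2,\qquad\|u'\|_{\mathcal F}\le b_1,\qquad \phi(Dh'+u')\le\phi(Dh+u_0)+\kappa r .$$

To deduce the proposition, take $N$ such that $r=\rho/\sqrt N\le\delta/2$, and put $\kappa=\varepsilon/(Nr)$. Apply the claim $N$ times, starting from $h=0$ and $u_0=0$, with the successive bounds $\delta/2+i\delta/(2N)$, $0\le i\le N$.

*The variational problem.* To prove the claim, infinitely many candidate steps are followed simultaneously. Fix an orthonormal sequence $(e_n)$ in $\mathcal H_0\cap h^\perp$. For $u\in\mathcal U$ and $t=(t_n)\in[0,r]^{\mathbb N}$, define
$$B(u,t)=\max\Big(b_0,\ \sup_n\|u-t_nDe_n\|_{\mathcal F}\Big).$$
This function is convex and continuous, and it is $1$-Lipschitz in $u$. The set $M=\{(u,t):B(u,t)\le b_1\}$ is complete for the metric $\max(\|u-u'\|_{\mathcal F},\|t-t'\|_\infty)$. For $(u,t)\in M$,
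$$Dh+u=D(h+t_1e_1)+(u-t_1De_1)\in T(\rho,\delta).$$

Choose $L$ with $L(b_1-b_0)>\phi(Dh+u_0)+\kappa r$, and let
$$\Phi(u,t)=\phi(Dh+u)-\kappa\limsup_nt_n+L\big(B(u,t)-b_0\big).$$
Apply (4), with initial point $(u_0,0)$ and constant $\kappa/2$, to obtain $(u,t)\in M$. Write $g=Dh+u$, $b=B(u,t)$ and $\lambda=\limsup_nt_n$. From $\Phi(u,t)\le\phi(Dh+u_0)$ it follows that
$$\phi(g)\le\phi(Dh+u_0)+\kappa r,\qquad b<b_1.$$
If $\lambda=r$, pick $n$ with $r-t_n\le b_1-b$. Then $h'=h+re_n$ and $u'=u-rDe_n$ prove the claim. It remains to show that $\lambda<r$ contradicts flatness at $g$.

*Admissible directions.* Assume $\lambda<r$ and put $\gamma=(r-\lambda)/2$. Choose $\eta\in(0,1]$, and then an integer $p$, such that
$$2\eta^2\le b_1-b,\qquad(2L+\kappa+1)\eta\le\kappa\gamma/2,\qquad\gamma/\sqrt p\le\eta .$$
Take disjoint infinite sets $I_1,\ldots,I_p\subset\mathbb N$ on which $t_n\le\lambda+\gamma$ and along which $t_n\to\lambda$. Then $t^j=t+\gamma1_{I_j}$ belongs to $[0,r]^{\mathbb N}$. Define
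$$\alpha_j(f)=\sup_nt^j_nf(e_n)-b,\qquad\beta_j(f)=\inf_nt^j_nf(e_n)+b .$$
These functions are Lipschitz on $\mathcal F$, and $\alpha_j\le0\le\beta_j$ because $r\le b$. Hence
$$v_j=\max\big(\alpha_j,\min(u,\beta_j)\big)-u$$
belongs to $\mathcal U$, and $B(u+v_j,t^j)\le b$.

The function $u$ already lies between the analogous bounds built from $t$. Therefore
$$|v_j(f)|\le\gamma\sup_{n\in I_j}|f(e_n)| .$$
By Bessel's inequality, $\sum_jv_j(f)^2\le\gamma^2$ for every $f\in\mathcal F$. Thus $\bar v=p^{-1}\sum_jv_j$ has norm at most $\gamma/\sqrt p\le\eta$. The directions $w_j=v_j-\bar v$ add up to zero.

*The function increases in all these directions.* Let $0<s\le\eta$, and let $w\in\mathcal U$ satisfy $\|w-w_j\|_{\mathcal F}\le\eta$. Then $\|w-v_j\|_{\mathcal F}\le2\eta$. By convexity and the Lipschitz property,
$$B(u+sw,\ t+s\gamma1_{I_j})\le b+2s\eta\le b_1 .$$
So this pair lies in $M$, at distance at most $s(\gamma+2\eta)$ from $(u,t)$. Its second component has upper limit $\lambda+s\gamma$. By (4),
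$$\phi(g+sw)-\phi(g)\ge\kappa s\gamma-2Ls\eta-\frac\kappa2s(\gamma+2\eta)\ge\eta s. \tag{8}$$

In particular $w_j\ne0$. Let $A$ map $\mathbb R^k$ isomorphically onto the span of the $w_j$, and put $z_j=A^{-1}w_j$. By flatness, a subsequence of $(\psi_n)$ converges a.e. to an affine function $\psi$. Fix $Q>0$. Inequality (8), with $s=Q/\sqrt n$, gives $\psi(Qz)\ge\eta Q$ for a.e. $z$ near $z_j$, and hence for $z=z_j$. Since $\sum_jz_j=0$, averaging gives $\psi(0)\ge\eta Q$. This cannot hold for every $Q$. $\square$

**Proof of Theorem 1.** Let $y=R(0)$ and $\phi=\|R(\cdot)-y\|^2$. Suppose that $\phi$ is flat throughout $T(\rho,\delta)\cap\mathcal U$. For each $\varepsilon>0$, Proposition 2 with $\mathcal H_0=y^\perp$ provides $h\perp y$ and $u$ with $\|h\|=\rho$, $\|u\|_{\mathcal F}\le\delta$ and $\|R(Dh+u)-y\|\le\varepsilon$. Then
$$\|R(Dh+u)-h\|\ge\|y-h\|-\varepsilon\ge\|h\|-\varepsilon, \tag{9}$$
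which contradicts $e_{\rho,\delta}(R)<\rho$.

Hence $\phi$ fails to be flat at some $g\in T(\rho,\delta)\cap\mathcal U$ along some $A$. Lemma 1 gives (a). Gateaux differentiability of $R$ at $g$ would imply that of $\phi$, which gives (b). $\square$

**Proof of Theorem 2.** Assume that (a) fails. By Lemma 1, for every $y\in\mathcal H$ the function $\|R(\cdot)-y\|^2$ is flat at all points of $\mathcal U\setminus D(\mathcal H)$.

Integers $n_1<n_2<\cdots$ and random elements
$$Y^{[k]}=Dh_k+\sum_{j=0}^k\zeta_ju_j,\qquad u_j\in\mathcal U,$$
will be constructed. The $\zeta_j$ are independent, and $\zeta_0$ is a symmetric sign. For $j\ge1$, $\zeta_j$ takes each of the values $\pm1$ with probability $1/(2n_j)$ and is zero otherwise. Start with $h_0=0$ and $u_0\equiv1$, so that $u_0\notin D(\mathcal H)$. The requirement at stage $k\ge1$ is
$$P\big(\|R(\bar Y^{[k]}_{n_k})-h_k\|>\varepsilon_{n_k}\big)\ge1/22. \tag{10}$$
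The sample mean in (10) takes finitely many values. So, once (10) holds, there is $\eta_k>0$ such that, on that event, the strict inequality survives perturbations of size at most $\eta_k$ of both $h_k$ and the argument of $R$.

At stage $k$, choose $0<\rho_k\le2^{-k}$ with $2\rho_k\le2^{j-k}\eta_j$ for $1\le j<k$. Then choose $n=n_k$, larger than its predecessors, with $\varepsilon_n<\rho_k/3$. Let $G$ be the finite set of values of $\bar Y_n^{[k-1]}$ outside $D(\mathcal H)$. Given the other variables, at most one value of the sum of the $n$ copies of $\zeta_0$ puts this mean in $D(\mathcal H)$. Consequently $P(\bar Y_n^{[k-1]}\in G)\ge1/2$.

Take $0<\delta\le\rho_k/n$ smaller than the distance from $G$ to $D(\mathcal H)$. The function
$$\phi(g)=\sum_{z\in G}\|R(z+g)-R(z)\|^2$$
is flat throughout $T(\rho_k,\delta)\cap\mathcal U$. Proposition 2 gives $x\in\mathcal H$ and $u\in\mathcal U$ with $\|x\|=\rho_k$, $\|u\|_{\mathcal F}\le\delta$ and
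$$\|R(z+Dx+u)-R(z)\|\le\rho_k/3\qquad\text{for all }z\in G.$$
By the triangle inequality, each $z\in G$ satisfies
$$\|R(z)-h_{k-1}\|\ge\rho_k/3\qquad\text{or}\qquad\|R(z+Dx+u)-h_{k-1}-x\|\ge\rho_k/3 .$$
For $z=\bar Y_n^{[k-1]}$, one of these alternatives has probability at least $1/4$.

If it is the first, set $h_k=h_{k-1}$ and $u_k=0$, and (10) holds. Otherwise set $h_k=h_{k-1}+x$ and $u_k=nu$. Independently of $\bar Y_n^{[k-1]}$, the $n$ copies of $\zeta_k$ add up to $1$ with probability at least $\frac12(1-1/n)^{n-1}\ge1/(2e)$. On that event $\bar Y_n^{[k]}=\bar Y_n^{[k-1]}+Dx+u$. As $8e<22$, (10) holds again.

In both cases $\|h_k-h_{k-1}\|\le\rho_k$ and $\|u_k\|_{\mathcal F}\le\rho_k$. Put $h=\lim_kh_k$ and $Y=Dh+\sum_{j\ge0}\zeta_ju_j$. Then $EY=Dh$, $\|h-h_k\|\le\eta_k$ and $\|Y-Y^{[k]}\|_{\mathcal F}\le\eta_k$. So (10) holds for $Y$ and $h$ at every $n_k$.

Finally, $\sum_j\|u_j\|_{\mathcal F}<\infty$. Hence $(\zeta_j\|u_j\|_{\mathcal F}^{1/2})_j$ is a bounded $l^2$-valued element. The bounded operator $(a_j)\mapsto\sum_{u_j\neq0}a_j\|u_j\|_{\mathcal F}^{-1/2}u_j$ sends it to $Y-Dh$. $\square$

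### 4.4. Proof of Theorem 3

The construction combines a standard renorming with a standard partition of unity (see Deville et al., 1993). Let $V:l^2\to\mathcal C$ be linear, with dense range and $\|V\|\le1$. Define
$$N(g)^2=\inf_{x\in l^2}\big(\|g-Vx\|_{\mathcal F}^2+\|x\|_2^2\big),\qquad d(g)=\inf_{h\in\mathcal H}N(g-Dh).$$
Then $N$ is a norm, and $N\le\|\cdot\|_{\mathcal F}\le\sqrt2N$.

Each of the functions $q=N^2$ and $q=d^2$ is convex and continuous. It is therefore Hadamard directionally differentiable, with a sublinear derivative. Replacing $x$ by $x\pm sx'$ in the infimum gives
$$q(g+sVx')+q(g-sVx')-2q(g)\le2s^2\|x'\|_2^2 .$$
Thus $q'_g(w)+q'_g(-w)=0$ on $V(l^2)$, and by continuity on $\mathcal C$. It follows that $q'_g$ is linear on $\mathcal C$.

Let $(h_k)$ be dense in $\mathcal H$. Let $\vartheta:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. With $\eta=\varepsilon/2$, put
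$$\vartheta_k(g)=\vartheta\Big(\frac{N(g-Dh_k)^2-d(g)^2}{\eta^2}\Big),\qquad R(g)=\sum_k\vartheta_k(g)\prod_{j<k}\big(1-\vartheta_j(g)\big)\,h_k .$$
Near any point some $\vartheta_k$ is identically $1$. Hence $R$ is locally a smooth function of finitely many of the convex functions above, which proves the differentiability assertions.

Moreover, $R(g)$ is a convex combination of points $h_k$ with $N(g-Dh_k)\le d(g)+\eta$. Therefore
$$\|R(g)-h\|\le\sqrt2\,\big(N(g-DR(g))+N(g-Dh)\big)\le\sqrt2\,\big(2\|g-Dh\|_{\mathcal F}+\eta\big),$$
which gives (2). For the left inverse, use $\eta=d(g)/10$ outside $D(\mathcal H)$ and set $R(Dh)=h$. Since $2.1\sqrt2<3$, (2) holds with $\varepsilon=0$, and this gives continuity on $D(\mathcal H)$.

Let $g=EY$ and let $Z$ be the Gaussian limit. By (5), $S_n\to R'_g(Z)$ weakly. In (a), as in Dümbgen (1993), both $\sqrt m(\bar Y_n-g)$ and $\sqrt m(R(\bar Y_n)-R(g))$ tend to zero in probability. Hence
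$$S_n^*=R'_g\big(\sqrt m(\bar Y_n^*-g)\big)+o_P(1).$$
In (b), applying (5) to $\bar Y_n^*$ and to $\bar Y_n$, and using linearity on $\mathcal C$, gives
$$S_n^*=R'_g\big(c^{-1}\sqrt n(\bar Y_n^*-\bar Y_n)\big)+o_P(1).$$
In each case the conditional law of the argument of $R'_g$ tends to that of $Z$ in probability. The continuous mapping theorem completes the proof. $\square$

### 4.5. Fréchet differentiability on $\mathcal C$

The notation of Section 3 is used.

**Proposition 3.** *Let $a=\rho^2/(2\delta)$. Let $\phi:\mathcal C\to\mathbb R$ be bounded below on $T(\rho,\delta)\cap\mathcal C$ and Fréchet differentiable at every point of this set. For every $\varepsilon>0$ and every infinite-dimensional subspace $\mathcal H_0$, there is a finitely supported $P\in\mathcal P_\rho$ with*
$$\mu_P\in\mathcal H_0,\qquad\|\mu_P\|\ge\rho-\varepsilon,\qquad\phi(g_P)\le\phi(0)+\varepsilon .$$

**Proof.** Take a finite orthonormal system $(e_j)$ in $\mathcal H_0$, possibly empty, and numbers $s_j>0$ with $t=\sum_js_j\le1$. Let $P$ put mass $s_j$ at $\rho s_j^{-1/2}e_j$ and the remaining mass at $0$. Then $P\in\mathcal P_\rho$ by Bessel's inequality, and $\|\mu_P\|=\rho\sqrt t$.

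Let $M_0$ be the set of all pairs $(g_P,t)$ so obtained. Let $M$ be its closure in $\mathcal C\times[0,1]$ for the metric $\|g-g'\|_{\mathcal F}+|t-t'|$. By (3), $g_P\in T(\rho,\delta/2)$, so the first components of $M$ lie in $T(\rho,\delta)$.

Apply (4) to $\phi(g)-\kappa t$, with $\kappa=\varepsilon/2$, initial point $(0,0)$ and constant $\kappa/(2a+2)$. The resulting pair $(g,t)$ satisfies $\phi(g)\le\phi(0)+\varepsilon/2$.

Suppose that $t<1$. For small $s>0$, choose $(g',t')\in M_0$ within distance $s^2$ of $(g,t)$. Choose a unit vector $e\in\mathcal H_0$ orthogonal to the system that defines $g'$, and put
$$v(f)=s\,\tau_a\big(\rho s^{-1/2}f(e)\big).$$
Then $\|v\|_{\mathcal F}\le as$. Since $\tau_a$ is odd, both pairs $(g'\pm v,t'+s)$ belong to $M_0$. By (4),
$$\phi(g'\pm v)-\phi(g)\ge\kappa(s-s^2)-\frac{\kappa}{2a+2}\big((a+1)s+s^2\big)\ge\frac{\kappa s}2-2\kappa s^2 .$$
On the other hand, Fréchet differentiability at $g$ gives
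$$\phi(g'+v)+\phi(g'-v)-2\phi(g)=2\phi'_g(g'-g)+o(s)=o(s),$$
a contradiction.

Hence $t=1$. By continuity of $\phi$ at $g$, any point of $M_0$ close enough to $(g,1)$ provides the required law. $\square$

**Proofs of Theorem 4 and Proposition 1.** Let $y=R(0)$. Apply Proposition 3 to $\phi=\|R(\cdot)-y\|^2$ and $\mathcal H_0=y^\perp$, with $a$ and $\delta$ related by $2a\delta=\rho^2$. As in (9),
$$\|R(g_P)-\mu_P\|\ge\rho-\varepsilon-\sqrt\varepsilon .$$
Letting $\varepsilon\to0$ proves Proposition 1. By (3), $\|g_P-D\mu_P\|_{\mathcal F}\le\delta$, so Theorem 4 follows as well. $\square$

**Proof of Corollary 1.** For each point $k$ of $K$ or $\Gamma$, the functional $\pi(k):h\mapsto(Jh)(k)/\|J\|$ lies in $\mathcal F$. The bounded operator $g\mapsto\|J\|\,g\circ\pi$ sends $Dh$ to $Jh$. It maps $\mathcal C$ into $C(K)$ in the first case and $l^\infty(\mathcal F)$ into $l^\infty(\Gamma)$ in the second. It therefore suffices to treat $J=D$, with $E=\mathcal C$ or $E=l^\infty(\mathcal F)$.

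Suppose that $\phi$ is everywhere differentiable in the stated sense. Then $|\phi(g+u)-\phi(g)|=O(\|u\|_{\mathcal F})$ as $u\to0$, for each $g$. Indeed, if $\|u_n\|_{\mathcal F}\le n^{-2}$ and $|\phi(g+u_n)-\phi(g)|>s_n=n\|u_n\|_{\mathcal F}$, the directions $u_n/s_n\to0$ would violate Hadamard differentiability. In particular $\phi$ is continuous, and the sets
$$F_m=\big\{h:\ \big|\phi(Dh+u)-\|h\|^2\big|\le m\|u\|_{\mathcal F}\ \text{ for all }u\in E\text{ with }\|u\|_{\mathcal F}\le1/m\big\}$$
are closed and cover $\mathcal H$. By Baire's theorem, some $F_m$ contains a closed ball with centre $h_0$ and radius $\rho>0$.

For $\delta\le1/m$, the function $\phi(Dh_0+\cdot)$ is bounded below on $T(\rho,\delta)\cap E$. Apply Proposition 3 or Proposition 2, respectively, with $\mathcal H_0=h_0^\perp$ and $\varepsilon<\rho$. This gives
$$\|h_0\|^2+(\rho-\varepsilon)^2-m\delta\le\|h_0\|^2+\varepsilon,$$
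which is false for small $\delta$ and $\varepsilon$. $\square$

## 5. Concluding remarks

The consistency results of González-Rodríguez and Colubi (2017) for Hilbert-valued means are unaffected, since those statistics stay in the range of the linkage. Outside the range, the naive bootstrap and the bootstrap with a small resample size behave very differently. Requiring the former to work in all finite-dimensional Gaussian models rules out any nontrivial uniform accuracy. The latter is compatible with an error of at most $3\delta+\varepsilon$.

The negative results concern mappings that do not depend on the sample size. The unfavourable models depend on the mapping and are not explicit. The mappings of Theorem 3 only establish existence: they take values locally in finite-dimensional spaces and are not proposed for practical use.

Two questions are left open. One is to obtain finite-sample versions for curves discretized in a growing number of dimensions. The other is whether a single exact left inverse can make the $m$ out of $n$ bootstrap consistent both on and off the range.
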